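# Posterior Sampling Is Not Minimax Optimal in Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case Bayesian regret of posterior sampling for reinforcement learning (PSRL) in episodic factored Markov decision processes (FMDPs) with known structure and fixed horizon. If every scope takes at most $J$ values, the minimax regret over $K\ge J$ episodes is $\tilde\Theta(\sqrt{JK})$. With the correct prior and exact computation, the worst-case regret of PSRL is instead $\tilde\Theta(\min\{K,J\sqrt K\})$. If, in addition, each component takes at most $\Gamma\le J$ values, it is $\tilde\Theta(\min\{K,\sqrt{JK}+J\Gamma\})$. Measured against the number of components alone, the gap between PSRL and optimism is exponential, and a polynomial gap remains in nonfactored MDPs. On the positive side, PSRL attains the minimax leading term on every fixed structure for every prior, and a suitable prior makes this a worst-case guarantee.

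## 1 Introduction

Most provably efficient exploration in reinforcement learning (RL) follows one of two principles. An optimistic agent acts on upper confidence bounds for the optimal values. A posterior sampling agent draws one model from its posterior and follows that model's optimal policy for an episode [12, 19]. The second method, PSRL, needs no bonus and calls a planner once per episode. It is widely expected to be as sample efficient as the first.

**Background and our focus.** We test this expectation in FMDPs. The state has $m$ components. Component $i$ takes $S_i$ values, and its transition depends on a scope that takes $X_i$ values. Osband and Van Roy [13] proved regret bounds of order $\sum_i\sqrt{S_iX_iK}$ for both principles, ignoring the horizon. Tian, Qian and Sra [20] and Chen et al. [6] removed the factor $\sqrt{S_i}$ from the leading term for optimistic algorithms. Their results say that an agent need not learn the transition model in order to act well. We ask whether posterior sampling has the same property.

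Two known results suggest that it does. Bounds proved through confidence sets of models transfer from optimism to posterior sampling [15, 17]. Moreover, Goo and Hong [7] recently showed that PSRL has the minimax leading term in nonfactored MDPs under arbitrary priors.

**Main difficulty.** Minimax algorithms control the estimation error only in the direction of the true optimal value function. PSRL follows a sampled value function, which can be fitted to the noise in the data. An upper bound must limit this overfitting. A lower bound must show that the exact posterior keeps overfitting for a long time, although the agent collects its own data and a single informative observation could end the effect.

**Our contributions.** The table gives the worst-case rates at horizon three when all $X_i\le J$. Each entry is matched from above and below up to logarithmic factors (Corollary 8).

| Component sizes | Minimax regret | Bayesian regret of PSRL |
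|---|---|---|
| $S_i\le\Gamma\le J$ | $\min\{K,\sqrt{JK}\}$ | $\min\{K,\sqrt{JK}+J\Gamma\}$ |
| $\log S_i$ polylogarithmic in $JK$ | $\min\{K,\sqrt{JK}\}$ | $\min\{K,J\sqrt K\}$ |

In the first row, PSRL can need about as many episodes as the model has parameters. In the second, it can lose a factor $\sqrt J$ at any prescribed $K\ge J^2$. The upper bounds behind the table hold for all structures and horizons (Theorems 1–3). We also prove the following.

- There are FMDPs with all $X_i\le 6$ on which PSRL has linear regret for $2^{\Omega(m)}$ episodes, while an optimistic algorithm has regret $\mathrm{poly}(m)\sqrt K$ (Theorem 5).
- In nonfactored MDPs with $S$ states, two actions and horizon $O(\log S)$, PSRL can have linear regret for $\tilde\Omega(S^{4/3})$ episodes. Optimism needs $\tilde O(S)$ episodes (Theorem 7).
- For a suitable prior, unmodified PSRL satisfies our upper bounds on every individual model (Corollary 4).

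### 1.1 Related work

**Regret bounds for FMDPs.** The Bayesian bounds in [10, 13] have a polynomial dependence on $S_i$ in the leading term. The optimistic bounds in [6, 20] move that dependence to lower-order terms. Lower bounds appear in [6, 16, 20]. For the comparison we need an optimistic bound with no dependence on $S_i$ at all. We obtain it in Theorem 1 by adapting the doubling and profile argument of Zhang et al. [25] for nonfactored MDPs.

**Upper bounds for posterior sampling.** The first analysis of PSRL is [12]. Osband and Van Roy [15] conjectured the rate $\tilde O(\sqrt{HSAT})$ under independent Dirichlet priors, where $H$ is the horizon and $T=KH$. The closest work to ours is [7], which proves the minimax leading term for arbitrary priors in time-inhomogeneous tabular MDPs and in linear mixture MDPs. Theorem 3 gives the corresponding result for stationary FMDPs. Like [7], its proof uses an empirical reference model and a Bellman variance argument. The reference index is modeled on the quasi-optimistic bonus of Lee and Oh [9]. Theorem 2 uses value-targeted confidence sets, as in [3, 14]. Worst-case guarantees are known for modified algorithms that draw several samples or favor optimistic models [1, 21, 24].

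**Failures of posterior sampling.** Thompson sampling can perform badly on a fixed instance or under a mismatched prior [8, 23]. Under the correct prior, it can miss first-order bounds in contextual bandits [5], and it ignores informative actions that are known to be suboptimal [18]. Our examples are related to the last phenomenon. Here, however, the informative action is usually the optimal one, and ordinary optimism finds it.

## 2 Preliminaries and problem formulation

### 2.1 Factored MDPs

We use the known-reward model of [20]. The state space is $\mathcal S=\prod_{i=1}^m\mathcal S_i$, with $S_i=|\mathcal S_i|\ge2$. The finite state-action space $\mathcal X=\mathcal S\times\mathcal A$ is also a product, and $X=|\mathcal X|$. Transitions have the form
$$P(s'\mid x)=\prod_{i=1}^mP_i(s'[i]\mid x[I_i]),$$
where $x[I_i]$ is the restriction of $x$ to the scope $I_i$ and takes $X_i$ values. A *cell* is a pair $(i,u)$, where $u$ is a value of $x[I_i]$.

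The agent knows the scopes, the horizon $H$, the initial state $s_1$ and the reward $R:\mathcal X\to[0,1]$, which need not be factored. We call these data the *problem* and the unknown $P$ the *model*.

### 2.2 Posterior sampling and regret

Let $V_h^\pi$ be the value of policy $\pi$ from step $h$ under $P$, and let $V_h^*,Q_h^*$ be the optimal values. An *optimal policy* is a deterministic Markov policy that is greedy for $Q^*_h$ at every state and step. We fix any measurable selection $\pi^*(P)$. If episode $k$ uses $\pi_k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\bigl(V_1^*(s_1)-V_1^{\pi_k}(s_1)\bigr).$$
The Bayesian regret $\mathrm{BR}(K)$ is its expectation when $P$ is drawn from a prior known to the agent.

In episode $k$, PSRL draws $P^k$ from the posterior and plays $\pi_k=\pi^*(P^k)$. Given the history, $P^k$ and $P$ are independent and identically distributed.

**Notation.** Put $T=KH$ and
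$$M=\sum_iX_i,\qquad D=\sum_iS_iX_i,\qquad L=10\log(2XT),\qquad L_0=10\log\Bigl(2mT\prod_iX_i\Bigr).$$
Thus $M$ counts cells and $D$ counts transition probabilities. We write $\langle p,V\rangle=\mathbb E_pV$, and $P_{-i}(x)$ is the product of all factors of $P(x)$ except the $i$th. The letter $C$ denotes universal constants.

## 3 Optimism and regret bounds

Our benchmark, D-UCBVI, is a version of F-UCBVI [20] with doubling. It keeps separate data for each step $h$. For each cell, let $\bar N_{h,i}(u)$ be the largest power of two not exceeding its number of visits at step $h$, or zero if it has none. Let $\hat P_{h,i}(u)$ be the empirical law of its first $\bar N_{h,i}(u)$ samples, and let $\hat P_h(x)=\prod_i\hat P_{h,i}(x[I_i])$.

Before each episode, set $\overline V_{H+1}=0$ and compute
$$\overline Q_h(x)=\min\Bigl\{H,\ R(x)+\langle\hat P_h(x),\overline V_{h+1}\rangle+H\sqrt{mL_0\textstyle\sum_i1/\bar N_{h,i}(x[I_i])}\Bigr\},$$
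with $\overline V_h(s)=\max_a\overline Q_h(s,a)$. If one of the counts is zero, set $\overline Q_h(x)=H$. The agent then acts greedily.

**Theorem 1 (Regret of D-UCBVI).** For every problem, model and $K$,
$$\mathbb E\,\mathrm{Regret}(K)\le C\,mH^{5/2}L_0^2\sqrt{MK}.$$

The component sizes do not enter this bound, even logarithmically, except through the scope sizes.

## 4 Posterior sampling and regret bounds

The first bound for PSRL depends only logarithmically on the component sizes, but is linear in $M$.

**Theorem 2 (Large components).** For every problem, prior and $K$, PSRL satisfies
$$\mathrm{BR}(K)\le C\,H^3L^{5/2}M\sqrt K.$$

The second has the minimax leading term and an additive term proportional to the number of parameters.

**Theorem 3 (Small components).** For every problem, prior and $K$, PSRL satisfies
$$\mathrm{BR}(K)\le C\bigl(L\sqrt{HMT}+mHDL^2\bigr).$$

Since $m\le L$, the factor $m$ is logarithmic in the size of the state space. For stationary nonfactored MDPs the bound reads $\tilde O(\sqrt{HSAT}+HS^2A)$. This is the leading term conjectured in [15], with no assumption on the prior.

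**Corollary 4 (A worst-case guarantee).** Fix a problem and $K$, and let $B$ be the smaller of the bounds in Theorems 2 and 3. There is a finitely supported prior for which PSRL satisfies $\mathbb E\,\mathrm{Regret}(K)\le B+2$ on every model.

The prior comes from a fixed-point theorem. We do not claim that it can be found efficiently.

## 5 Proof sketch

**The mechanism of failure.** Suppose an action leads to one of many states, each offering a safe action and a risky one. The prior says that, for one unknown action, the risky choice pays off precisely at the states that this action tends to reach.

A posterior sample nominates an action. It declares the risky choice good at the states already seen after that action, and it guesses the remaining ones. The sample fits the data and promises a high return. The next state, however, is usually new, and the guess about it is wrong. The sampled policy then plays safe. No nomination is ever tested, so the posterior on the identity of the good action does not move.

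**How long this lasts.** The effect ends when the value function has too few degrees of freedom to fit all the observed states. One cell with a large alphabet can encode $\epsilon^{-2}$ independent signs in expectations of size $\epsilon$. Thus $J$ cells can fit $J/\epsilon^2$ observations for each of $J$ candidate actions. This gives regret of order $\epsilon$ per episode for $K\approx J^2/\epsilon^2$ episodes, or $J\sqrt K$ in total.

**Regret bounds.** Theorem 2 reverses this count. Every optimal value function is determined up to $\epsilon$ by $\tilde O(M/\epsilon^2)$ samples at fixed horizon, which limits how much it can overfit.

For Theorem 3 we construct an index $U(\pi)$ that depends only on the data. It is nearly optimistic at the optimal policy, and it decreases with the true regret of any policy. Posterior sampling gives $\mathbb EU(\pi_k)=\mathbb EU(\pi^*(P))$, and the bound follows. Complete proofs are in Appendices A and B.

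## 6 Lower bounds

Call an algorithm *model-committed* if, in every episode, it plays an optimal policy of some model in the support of the prior. PSRL is model-committed. So is any variant that reweights the posterior or plays the best of several samples.

**Theorem 5 (Exponential separation).** For every integer $p\ge1$ there are a problem with $H=3$, $m=4p+8$ and all $X_i\le6$, and a prior, such that every model-committed algorithm has
$$\mathrm{BR}(K)\ge K/4\qquad\text{for all }K\le2^{p}.$$

For these $K$, Theorem 1 gives regret $O(m^{7/2}\sqrt K)$ on every model of the same problem. One component in this example carries an observation whose bit length is exponential in $m$, as Theorem 2 shows it must. The next result uses only components of polynomial size.

**Theorem 6 (Polynomial separation).** Let $A\ge2$ and $n\ge1$ be integers, and let $t\ge1$ be a power of two. Suppose that $nt\ge11\log(12A)$ and $K\le Ant/16$. There are a problem with
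$$H=3,\qquad X_i\le\max\{3A,6n\},\qquad S_i\le2nt+1,\qquad\log X\le C\log^2(Ant),$$
and a prior, such that PSRL has $\mathrm{BR}(K)\ge K/(16\sqrt t)$.

Factorization is not needed for a polynomial gap.

**Theorem 7 (Nonfactored MDPs).** For every power of two $q\ge8$ there are a nonfactored problem with $S=O(q^3\log q)$ states, two actions and $H=O(\log q)$, and a prior, such that PSRL has $\mathrm{BR}(K)\ge HK/8$ for all $K\le q^4/100$.

At the largest such $K$, this exceeds the bound of Theorem 1 by a factor $\tilde\Omega(S^{1/6})$. The leading-order guarantee of [7] therefore cannot be extended to all sample sizes.

To combine the bounds, let $\mathcal F(J,\Gamma)$ be the class of problems with $H=3$, $X_i\le J$, $S_i\le\Gamma$ and $\log X\le C_1\log^2(JK)$, where $C_1$ is a sufficiently large constant.

**Corollary 8 (Worst-case rates).** Let $J\ge480$ and $\Gamma\ge3$. Up to factors polylogarithmic in $JK$, the largest minimax regret in $\mathcal F(J,\Gamma)$ is $\min\{K,\sqrt{JK}\}$. Up to the same factors, the largest Bayesian regret of PSRL over these problems and all priors is
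$$\min\{K,\sqrt{JK}+J\Gamma\}\quad\text{if }\Gamma\le J,\qquad\qquad\min\{K,J\sqrt K\}\quad\text{if }\Gamma=\infty.$$

The proofs are in Appendix C. They hold for every rule of breaking ties.

## 7 Conclusion

Optimism can act well in an FMDP without learning its transition probabilities. Posterior sampling cannot always do so, even with the correct prior. We have determined the resulting loss for small and for large components, and shown that on a fixed structure it is at most an additive term proportional to the number of parameters.

Several questions remain. Our lower bounds use priors that correlate different cells, so they do not apply to independent Dirichlet priors. We have not optimized the powers of $H$ in Theorems 1 and 2, or settled the intermediate range $J<\Gamma<\infty$. For nonfactored MDPs with two actions, the worst-case length of the linear-regret phase lies between $S^{4/3}$ and $S^2$, up to logarithmic factors.

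## A Regret analysis of D-UCBVI

In Appendices A, B.1 and B.2 we divide rewards by $H$, so that all values lie in $[0,1]$, and multiply the final bounds by $H$. Auxiliary inequalities are collected in Appendix D.

*Proof of Theorem 1.* Attach to each triple $(h,i,u)$ an independent sequence of i.i.d. samples from $P_i(u)$, revealed one per visit. The quantities below depend on $x$ only through its scope values, which have at most $\prod_iX_i$ combinations.

**Optimism.** Fix $h$, $x$ and positive counts $\bar N_1,\dots,\bar N_m$. By independence, $\langle\hat P_h(x),V^*_{h+1}\rangle$ has mean $\langle P(x),V^*_{h+1}\rangle$. Changing one sample of component $i$ changes it by at most $1/\bar N_i$. By McDiarmid's inequality, it falls below its mean by more than
$$b_h(x)=\sqrt{mL_0\textstyle\sum_i1/\bar N_i}$$
with probability at most $e^{-2mL_0}$. There are at most $H(1+\log_2K)^m\prod_iX_i\le e^{mL_0}$ choices. Backward induction therefore gives $\overline V\ge V^*$ in all episodes, except with probability at most $T^{-2}$.

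**Regret decomposition.** In each episode,
$$\overline V_1(s_1)-V^{\pi_k}_1(s_1)=\mathbb E\sum_h\bigl(\overline V_h(s_h)-R(x_h)-\langle P(x_h),\overline V_{h+1}\rangle\bigr).$$
A summand is at most 1 if one of its counts is zero. For each $h$ this happens at most $\min\{K,M\}\le\sqrt{MK}$ times. Every other summand is at most
$$b_h(x_h)+\langle\hat P_h(x_h)-P(x_h),\overline V_{h+1}\rangle.$$
A cell is visited at most $2^j$ times while $\bar N=2^j$. By Cauchy–Schwarz, the bonuses at step $h$ therefore sum to at most $L_0\sqrt{mMK}$.

**Estimation error.** By identity (D.1), the remaining term equals
$$\sum_i\langle\hat P_{h,i}-P_i,f_i\rangle,\qquad f_i=\mathbb E_{P_{1:i-1}}\mathbb E_{\hat P_{h,i+1:m}}\overline V_{h+1}.$$
Call the vector of all counts $\bar N$ the *profile*. Given $x$ and the profile, $f_i$ does not depend on the sample sequences attached to $(h,i,\cdot)$.

Fix $h,i,j$. Let $\mathcal U$ be the set of $u$ visited at step $h$ while $\bar N_{h,i}(u)=2^j$, so that $2^j|\mathcal U|\le K$. For each $u\in\mathcal U$, select the visit with the largest $i$th error term, and call its test function $f^u$. These visits contribute in total at most
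$$\sum_{u\in\mathcal U}2^j\langle\hat P_{h,i}(u)-P_i(u),f^u\rangle.\tag{A.1}$$

The profile undergoes at most $\Lambda=HM(1+\log_2K)$ single-coordinate updates. We can describe (A.1) by the ordered list of these updates, together with a position in the list and a combination of scope values for each $u\in\mathcal U$. The number of descriptions is at most
$$(HM+1)^\Lambda\Bigl((\Lambda+1)\prod_iX_i+1\Bigr)^M\le\exp(CHML_0^2).$$

Fix a description with $2^j|\mathcal U|\le K$ and condition on the other sample sequences. Then (A.1) is a sum of at most $K$ independent centered variables, each with range at most 1. Hoeffding's inequality and a union bound show that (A.1) is at most $CL_0\sqrt{HMK}$ for all $h,i,j$, except with probability $T^{-2}$.

Summing over $h,i,j$ gives $CmH^{3/2}L_0^2\sqrt{MK}$. This dominates the other terms, and the failure events contribute $O(1)$. ∎

## B Regret analysis of PSRL

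Given $P$, attach one independent i.i.d. sample sequence to each cell. Let $N_{i,k}(x)$ be the number of visits to $(i,x[I_i])$ before episode $k$, and let $x_{k,h}$ be the pair visited at step $h$ of that episode.

### B.1 Large components (proof of Theorem 2)

Let $\mathcal V$ be the set of all optimal value functions, over all steps and all models of the problem.

**Lemma 9 (Covering).** For $0<\epsilon\le1$, the set $\mathcal V$ has a sup-norm $\epsilon$-cover of log-cardinality at most $CH^3ML^2/\epsilon^2$.

*Proof.* Let $n=\lceil H^2L/\epsilon^2\rceil$. Consider arrays that list $n$ elements of $\mathcal S_i$ for each $(h,i,u)$. An array defines a nonstationary MDP: from $x$ at step $h$, choose $j\in[n]$ uniformly and move to the tuple of the $j$th entries of the lists $(h,i,x[I_i])$. There are at most $e^{HnML}$ arrays.

Given a model $P$, fill the array with independent samples from it. For each $(h,x)$, the $n$ tuples are then i.i.d. from $P(x)$. By Hoeffding's inequality and a union bound, some array reproduces every $\langle P(x),V^*_{h+1}\rangle$ within $\sqrt{L/n}$. By backward induction, its optimal values are within $H\sqrt{L/n}\le\epsilon$ of $V^*$. ∎

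*Proof of Theorem 2.* Let $\tilde P_N(x)$ be the empirical law of the first $N$ tuples formed from the sample sequences of the cells of $x$. Lemma 9, Dudley's bound with $\alpha=N^{-1/2}$, and McDiarmid's inequality show that, except with probability $T^{-2}$,
$$\sup_{V\in\mathcal V}|\langle\tilde P_N(x)-P(x),V\rangle|\le\gamma/\sqrt N\quad\text{for all $x$ and }1\le N\le T,\tag{B.1}$$
where $\gamma=CH^{3/2}L^2\sqrt M$.

The first $N_k(x)=\min_iN_{i,k}(x)$ tuples have been observed before episode $k$. Hence the set of models satisfying (B.1) at $N=N_k(x)$, for all $x$ with $N_k(x)\ge1$, is determined by the history. It contains $P^k$ with the same probability as it contains $P$.

Let $V^k$ be the optimal value function of $P^k$. Since $\mathbb EV_1^k(s_1)=\mathbb EV_1^*(s_1)$, the Bellman equations give
$$\mathrm{BR}(K)=\mathbb E\sum_{k,h}\langle P^k(x_{k,h})-P(x_{k,h}),V^k_{h+1}\rangle.$$
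When both models lie in the set, a summand is at most $\min\{1,3\gamma/\sqrt{N_k(x_{k,h})+1}\}$. Put $w_k=\sum_{h,i}1/(N_{i,k}(x_{k,h})+1)$. Episode $k$ then contributes at most
$$\min\{H,3\gamma\sqrt{Hw_k}\}\le3\gamma\sqrt{H\min\{1,w_k\}}.$$
By (D.4), $\sum_k\min\{1,w_k\}\le ML$. Cauchy–Schwarz gives $\mathrm{BR}(K)\le3\gamma\sqrt{HKML}+2$. ∎

### B.2 Small components (proof of Theorem 3)

Fix $0<\eta\le1/8$ and an episode, and omit its index. Let $N_i(u,s)$ count the observed outcomes $s$ of cell $(i,u)$. For a large constant $C_0$, define
$$\hat P_i(s\mid u)=\frac{N_i(u,s)+L}{N_i(u)+S_iL},\qquad b(x)=\sum_i\frac{\beta_i}{N_i(x)+1},\qquad\beta_i=C_0\Bigl(\frac L\eta+mS_iL\Bigr),$$
and let $\hat P=\prod_i\hat P_i$.

**Lemma 10 (One-step errors).** On an event $\mathcal E$ of probability at least $1-T^{-2}$, the following hold in every episode, for every $h$ and every $x$ with $b(x)\le1$:
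$$\mathrm{KL}(P(x)\,\|\,\hat P(x))\le b(x),\qquad|\langle\hat P(x)-P(x),V^*_{h+1}\rangle|\le\eta\,\mathrm{Var}_{\hat P(x)}V^*_{h+1}+b(x).$$

*Proof.* Put $V=V^*_{h+1}$ and $f_i=\mathbb E_{P_{-i}(x)}V$. Let $\mathcal E$ be the event that the Bernstein bound of Appendix D holds for every cell and every $N\le T$, for the indicators of all outcomes and for all the functions $f_i$. A union bound, conditional on $P$, gives the stated probability.

If $b(x)\le1$, then $N:=N_i(x)\ge S_iL$. Consider an outcome with probability $p$, count $N'$ and estimate $\hat p$. On $\mathcal E$ we have $N'\ge Np/2-2L$, and therefore
$$\hat p\ge\frac{Np+L}{10N},\qquad|\hat p-p|\le\frac{\sqrt{2NpL}+L+S_iLp}N.$$
It follows that $(\hat p-p)^2/\hat p\le60L/N+30S_i^2L^2p/N^2$. Summing over outcomes gives
$$\chi_i:=\chi^2(P_i\,\|\,\hat P_i)\le90S_iL/N_i.$$
The first claim follows because $\mathrm{KL}(P\|\hat P)\le\sum_i\chi_i$.

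For the second claim, on $\mathcal E$,
$$|\langle\hat P_i-P_i,f_i\rangle|\le\sqrt{\frac{2L\,\mathrm{Var}_{P_i}f_i}{N_i}}+\frac{2S_iL}{N_i}\le\frac\eta2\mathrm{Var}_{P_i}f_i+\frac{L/\eta+2S_iL}{N_i}.$$
Since $\|\hat P_i-P_i\|_1^2\le\chi_i$, the remainder in (D.2) is at most $m\sum_i\chi_i$.

The centered functions $f_i$ are the projections of $V$ onto mutually orthogonal subspaces of $L^2(P(x))$. Thus $\sum_i\mathrm{Var}_{P_i}f_i\le\mathrm{Var}_PV$. Finally, (D.3) applied to $(V-\mathbb E_{\hat P}V)^2$ gives $\mathrm{Var}_PV\le2\mathrm{Var}_{\hat P}V+2\sum_i\chi_i$. Combining these bounds proves the claim for large $C_0$. ∎

For a deterministic Markov policy $\pi$, let $\mathbb E^\pi$ and $\hat{\mathbb E}^\pi$ denote expectations over a trajectory of $P$ and of $\hat P$. Define
$$W=\min\Bigl\{1,\sum_hb(x_h)\Bigr\},\qquad U(\pi)=\hat{\mathbb E}^\pi\Bigl[\sum_hR(x_h)+3W\Bigr],\qquad v^*=V_1^*(s_1).$$
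The index $U$ takes values in $[0,4]$ and is determined by the history.

**Lemma 11 (Index).** On $\mathcal E$, we have $U(\pi^*(P))\ge v^*-4\eta$. Moreover, every such policy $\pi$ satisfies
$$v^*-V_1^\pi(s_1)\le6\bigl(v^*-U(\pi)\bigr)+24\eta+148\,\mathbb E^\pi W.$$

*Proof.* Let $\tau$ be the first $h$ with $\sum_{h'\le h}b(x_{h'})>1$, or $H+1$ if there is none. Write
$$\Delta_h=V^*_h(s_h)-Q^*_h(x_h),\qquad e_h=\langle\hat P(x_h)-P(x_h),V^*_{h+1}\rangle,$$
and put
$$G=\hat{\mathbb E}^\pi\sum_{h<\tau}\Delta_h,\qquad F=\hat{\mathbb E}^\pi\sum_{h<\tau}|e_h|,\qquad\hat w=\hat{\mathbb E}^\pi W,\qquad w=\mathbb E^\pi W.$$

The Bellman equation gives
$$V_h^*(s_h)-\langle\hat P(x_h),V^*_{h+1}\rangle=R(x_h)+\Delta_h-e_h.\tag{B.2}$$
Sum (B.2) over $h<\tau$ and use $\mathbb 1\{\tau\le H\}\le W$. This yields
$$\Bigl|\hat{\mathbb E}^\pi\sum_hR(x_h)-v^*+G\Bigr|\le F+\hat w.\tag{B.3}$$

Telescoping the squared values and using (B.2) again,
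$$\hat{\mathbb E}^\pi\sum_{h<\tau}\mathrm{Var}_{\hat P(x_h)}V^*_{h+1}\le1+\hat{\mathbb E}^\pi\sum_{h<\tau}\bigl(V_h^*(s_h)^2-\langle\hat P(x_h),V^*_{h+1}\rangle^2\bigr)\le3+2G+2F.$$
Lemma 10 now gives $F\le\eta(3+2G+2F)+\hat w$, so $F\le4\eta+G/3+4\hat w/3$. Substitute this in (B.3). For the optimal policy $G=0$, which proves the first claim. For a general policy we obtain
$$4G\le6\bigl(v^*-U(\pi)\bigr)+24\eta+32\hat w.\tag{B.4}$$

It remains to return to the true model. Let $Z=\min\{1,\sum_h(\Delta_h+b(x_h))\}$, so that $\hat{\mathbb E}^\pi Z\le G+\hat w$. Consider the trajectory law that uses $\hat P$ at steps $h<\tau$ and $P$ afterwards. Both $W$ and $Z$ are determined by the trajectory up to $x_\tau$, so they have the same distribution under this law as under $\hat P$. By the chain rule and Lemma 10, the divergence of the true trajectory law from this law is at most $w$. Hence (D.3) gives
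$$\hat w\le4w,\qquad\mathbb E^\pi Z\le2(G+\hat w)+2w.\tag{B.5}$$

Finally, $v^*-V_1^\pi(s_1)=\mathbb E^\pi\sum_h\Delta_h$. Split this sum at the first step at which its partial sum exceeds 1. The earlier terms contribute at most $\mathbb E^\pi Z$. The remaining terms have conditional expectation $V_h^*(s_h)-V_h^\pi(s_h)\le1$, and they are present only when $Z=1$. Thus $v^*-V_1^\pi(s_1)\le2\mathbb E^\pi Z$. Together with (B.4) and (B.5), this proves the second claim. ∎

*Proof of Theorem 3.* The index $U_k$ of episode $k$ is determined by the history, so $\mathbb EU_k(\pi_k)=\mathbb EU_k(\pi^*(P))$. Take expectations in both parts of Lemma 11. All terms are bounded, so the complement of $\mathcal E$ costs $O(T^{-2})$ per episode. Therefore
$$\mathrm{BR}(K)\le48\eta K+148\,\mathbb E\sum_k\min\Bigl\{1,\sum_hb_k(x_{k,h})\Bigr\}+C.$$
Since $\beta_i\ge1$, inequality (D.4) bounds the sum over $k$ by
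$$L\sum_iX_i\beta_i=C_0L^2(M/\eta+mD).$$
Choose $\eta=L\sqrt{M/K}$ if this is at most $1/8$. Otherwise use $\mathrm{BR}(K)\le K\le8L\sqrt{MK}$. ∎

### B.3 A worst-case prior (proof of Corollary 4)

*Proof.* Choose a finite set $\mathcal N$ of models with strictly positive transition probabilities, such that every model is within total variation $1/(mT^2)$ of some member in every cell. For a prior $\mu$ on $\mathcal N$, let $\rho(\mu,P)$ be the expected regret of PSRL when the truth is $P$. All likelihoods are positive, so $\rho$ is continuous in $\mu$. Theorems 2 and 3 give $\sum_P\mu(P)\rho(\mu,P)\le B$.

We use the map from Nash's existence proof [11]. Let $e_\mu(P)=\max\{0,\rho(\mu,P)-B\}$. By Brouwer's theorem, the map
$$\mu\mapsto\frac{\mu+e_\mu}{1+\sum_Pe_\mu(P)}$$
has a fixed point. There, $e_\mu=\mu\sum_Pe_\mu(P)$. If $e_\mu\ne0$, then $\mu$ is supported on models with regret above $B$, which contradicts the Bayesian bound. Hence $\rho(\mu,P)\le B$ on $\mathcal N$.

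Replacing any model by its neighbor in $\mathcal N$ changes the law of the whole history by at most $1/T$ in total variation. The expected total reward and $KV_1^*(s_1)$ thus each change by at most 1. ∎

## C Lower bounds

### C.1 Test problems

Theorems 5 and 6 use the same template, with $H=3$. It has $A$ arms, $\ell$ copies and $n$ addresses. It also has a word set $\mathcal W$ whose size is a power of two, an answer set $\mathcal Z\ni0$, a threshold $\theta\in(0,1]$ and a score $\phi:\mathcal W\times\mathcal Z\to[0,1]$.

The action consists of an arm $a\in[A]$, a flag $\bar f\in\{0,1\}$ and, for each $i\in[\ell]$, an address $\bar j_i\in[n]$ and the bits of a word $\bar w_i\in\mathcal W$. The state components are as follows.

| Component | Scope (size) | Next value |
|---|---|---|
| clock $c\in\{1,2,3\}$, initially 1 | $c$ (3) | $\min\{c+1,3\}$ |
| flag $f$, and each bit of each word $w_i$ | the matching action bit (2) | that bit |
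| message $y_i\in([n]\times\mathcal W)\cup\{\bot\}$ | $c,a$ ($3A$) | unknown law if $c=1$, otherwise $\bot$ |
| answer $z_i\in\mathcal Z$ | $c,\bar f,\bar j_i$ ($6n$) | unknown law if $c=2$ and $\bar f=1$, otherwise 0 |

At $c=2$ the agent *declines* if $\bar f=0$. It *tests* if $\bar f=1$ and $(\bar j_i,\bar w_i)=y_i$ for every $i$. The rewards are:

- at $c=1$, zero;
- at $c=2$, one for declining or testing, and zero otherwise;
- at $c=3$, $\theta$ if $f=0$, and $\ell^{-1}\sum_i\phi(w_i,z_i)$ if $f=1$.

Declining earns $1+\theta$ in total. An action that neither declines nor tests earns at most 1, so no optimal policy takes it. Until the first test, the history therefore contains no sample from the unknown answer laws.

### C.2 Exponential separation (proof of Theorem 5)

*Proof.* Let $t=2^{2p+2}$ and $A=n=\ell=1$. Take $\mathcal W=[t]^2$, and let $\mathcal Z$ consist of 0 and all functions $[t]\to[t]$. Set $\theta=1/2$ and $\phi((r,v),z)=\mathbb 1\{z\ne0,\ z(r)=v\}$. There are $2\log_2t+4=4p+8$ components, and all scopes have size at most 6.

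Draw $g:[t]\to[t]$ uniformly. The message is $(r,v)$, where $r$ is uniform, and $v=g(r)$ with probability $3/4$ and is uniform otherwise. The answer to a test is $g$. The optimal policy tests exactly when $v=g(r)$, and its value is at least $15/8$.

Suppose no test has occurred before episode $k$, and the algorithm plays the optimal policy of some $g'$. The index $r$ has appeared earlier with probability at most $(k-1)/t$. If it has not, then $v$ is uniform given the history and $g'$, and equals $g'(r)$ with probability $1/t$. The probability of any test in the first $K$ episodes is therefore at most $\sum_{k\le K}k/t\le K^2/t\le1/4$.

Each episode thus has expected reward at most $3/2+1/8$, and expected regret at least $1/4$. ∎

### C.3 Polynomial separation (proof of Theorem 6)

Put $\epsilon=t^{-1/2}$. Let $u_1,\dots,u_t\in\{\pm1\}^t$ be the rows of a Hadamard matrix, and let $\mathcal Z=\{0,\pm u_1,\dots,\pm u_t\}$.

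**Lemma 12 (Encoding signs).** For every $g\in\{\pm1\}^t$ there is a law $\mu_g$ on $\mathcal Z$ with mean $\epsilon g$.

*Proof.* Write $g=\sum_rc_ru_r$. Orthogonality gives $\sum_rc_r^2=1$, so $\sum_r|c_r|\le\sqrt t$. Put mass $\epsilon|c_r|$ on $\mathrm{sign}(c_r)u_r$ and the remaining mass on 0. ∎

*Proof of Theorem 6.* Use the template with
$$\ell=\lceil32\log(12AK)\rceil,\qquad\mathcal W=[t]\times\{\pm1\},\qquad\phi((r,b),z)=\frac{1+bz[r]}2,\qquad\theta=\frac12+\frac\epsilon4.$$
The stated bounds on $X_i$, $S_i$ and $\log X$ follow from the table.

**The prior.** For every arm $a$ and copy $i$, draw a table $\sigma_{a,i}:[n]\times[t]\to\{\pm1\}$ of independent fair signs. Independently draw $a^*\in[A]$ uniformly, and put $g_i=\sigma_{a^*,i}$.

After arm $a$, message $i$ is $(j_i,r_i,b_i)$. The position $(j_i,r_i)$ is uniform, and $b_i$ is $\sigma_{a,i}(j_i,r_i)$, flipped with probability $1/8$. Answer $i$ at address $j$ has law $\mu_{g_i(j,\cdot)}$. Every triple $(j_i,r_i,b_i)$ has positive probability under every model.

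**Optimal policies.** Let $\kappa=\ell^{-1}\sum_ib_ig_i(j_i,r_i)$. Testing has value $3/2+\epsilon\kappa/2$, and declining has value $3/2+\epsilon/4$. An optimal policy therefore tests only if $\kappa\ge1/2$, that is, only if at least $3\ell/4$ of the messages agree with $g$.

Arm $a$ has value $3/2+(\epsilon/2)\mathbb E\max\{1/2,\kappa\}$. This is strictly increasing in each of the $\ell$ agreement probabilities. If the arms have distinct collections of tables, $a^*$ is thus the only optimal arm. In all cases,
$$V_1^*(s_1)\ge3/2+3\epsilon/8.$$

**The posterior before the first test.** Given the tables, the likelihood of a history without tests does not involve $a^*$. It involves the tables only at positions that have appeared. Under the posterior, $a^*$ is therefore uniform, and the entries at unseen positions are independent fair signs.

Let $(a_k,\sigma^k)$ be the sample of $(a^*,\sigma)$ drawn in episode $k$. Until the first test, the $a_k$ are i.i.d. uniform. If a test occurs in the first $K$ episodes, one of the following events occurs.

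1. Some $\sigma^k$ gives two arms identical tables, one of them being $a_k$. Each sample is marginally distributed as the prior, so this has probability at most $KA2^{-\ell}\le1/12$.

2. Before the first test, some arm occurs more than $nt/4$ times among the $a_k$. Its count is dominated by a binomial variable of mean $K/A\le nt/16$. This event therefore has probability at most $A(e/4)^{nt/4}\le1/12$.

3. The first test occurs in an episode that plays an arm used at most $nt/4$ times before. In such an episode, each copy independently has an old position with probability at most $1/4$. At a new position, its sign is fair and independent of the sample. The number of agreements with the sampled tables is thus dominated by $\mathrm{Bin}(\ell,5/8)$. By Hoeffding's inequality, this event has probability at most $Ke^{-\ell/32}\le1/12$.

Hence each episode contains a test with probability at most $1/4$. A test improves on declining by at most $\epsilon/4$ in expectation. The expected regret of each episode is therefore at least $\epsilon/8-\epsilon/16=\epsilon/16$. ∎

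### C.4 Nonfactored MDPs (proof of Theorem 7)

*Proof.* Write $q=2^p$, $N=q^3$, $\Omega=[q^2]\times[q]$ and $d=30p+2$.

**The problem and the prior.** The agent first descends a deterministic binary tree with $N$ leaves. The tree is followed by $d$ layers, each a copy of $\Omega$. There are three absorbing states, WIN, SAFE and LOSE, with rewards $1$, $1/2$ and $0$ per step. All other rewards are zero. Let $H=4(3p+1+d)$.

Independently and uniformly draw a table $\sigma_c:[q^2]\to[q]$ for each leaf $c$, permutations $\psi_1,\dots,\psi_{d-1}$ of $\Omega$, and a leaf $c^*$. From leaf $c$, either action leads to $(j,\sigma_c(j))$ in layer 1, with $j$ uniform.

In the layers, the actions are *quit* and *go*. Quitting leads to SAFE. Going from state $\omega$ of layer $l<d$ leads to state $\psi_l(\omega)$ of layer $l+1$. The layers thus form $N$ disjoint chains. A chain is *winning* if it starts at $(j,\sigma_{c^*}(j))$ for some $j$. Going from layer $d$ leads to WIN on a winning chain, and to LOSE otherwise.

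The optimal value is $3H/4$, which is also the largest possible reward. An episode that does not reach WIN earns at most $H/2$. Every optimal policy selects a leaf whose table is $\sigma_{c^*}$, goes on winning chains, and quits immediately on all other chains. It suffices to show that, with probability at least $1/2$, PSRL never goes from layer $d$.

**The posterior.** Until PSRL goes from layer $d$, the posterior of $c^*$ is uniform. Unobserved table entries are independent and uniform, and each permutation is uniform given its observed entries. Except with probability $KNq^{-q^2}$, no sample gives another leaf the table of its selected leaf.

Outside this exception, we may generate the run from i.i.d. uniform pairs $(c_k,j_k)$ and i.i.d. uniform guesses $\gamma_k\in[q]$, all independent of the tables. Call episode $k$ a *trial* if $(c_k,j_k)$ has occurred before or $\gamma_k=\sigma_{c_k}(j_k)$. These are exactly the episodes in which PSRL goes from layer 1. We define the variables for all $k\le K$, even if the description of the run ends earlier.

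**Counting trials.** Put $\lambda=K/q^5\le1/(100q)$. The expected number of trials is at most $K(\lambda+1/q)\le0.0101N$. There are thus more than $N/2$ trials with probability at most $0.021$. Some pair $(c,j)$ occurs six or more times with probability at most $q^5\lambda^6$.

Call a pair *active* if it occurs in a trial. This requires either two episodes with that pair, or one episode with that pair and a correct guess. Fix $(j,v)$. Witnesses for distinct leaves use distinct episodes and distinct table entries. By a union bound, the probability that $p$ distinct leaves $c$ have $(c,j)$ active and $\sigma_c(j)=v$ is at most
$$\Bigl(\frac Nq\bigl(\lambda^2+\lambda/q\bigr)\Bigr)^p\le0.0101^p\le q^{-6}.$$
A union bound over $(j,v)$ costs $q^{-3}$. Outside these events, each chain receives at most $5p$ trials.

**Progress along a chain.** Suppose there have been at most $N/2$ trials, and PSRL traverses an unobserved permutation entry. The next state is uniform over at least $N/2$ candidates, independently of the sample. The sample regards only $q^2$ states of that layer as winning. PSRL therefore continues with probability at most $2/q$.

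Except with probability $K(2/q)^6\le0.64/q^2$, each trial thus reveals at most six new entries. Each chain then has at most $30p<d-1$ revealed entries, so layer $d$ is never reached. The exceptional probabilities sum to less than $1/2$, which gives $\mathrm{BR}(K)\ge HK/8$. ∎

### C.5 Worst-case rates (proof of Corollary 8)

*Proof.* In $\mathcal F(J,\Gamma)$, the quantities $m$, $L$ and $L_0$ are polylogarithmic in $JK$. Also $M\le mJ$ and $D\le mJ\Gamma$. Theorems 1–3 and the trivial bound $3K$ give all the upper bounds.

The class contains Bernoulli bandits with $\lfloor J/3\rfloor$ arms: use a clock and one binary component that is drawn at step 1 and paid at step 2. There is a prior on $A$-armed Bernoulli bandits under which every algorithm has regret $\Omega(\min\{K,\sqrt{AK}\})$ [2]. This proves the minimax lower bound, and it applies to PSRL as well.

Let $\Gamma\le J$. Take $t=1$, $A=\lfloor J/3\rfloor$ and $n=\lfloor\Gamma/6\rfloor$. If $n\ge11\log(12A)$, apply Theorem 6 to the first $\min\{K,\lfloor An/16\rfloor\}$ episodes. This gives regret $\Omega(\min\{K,J\Gamma\})$. Otherwise $\Gamma=O(\log J)$, and the bandit bound already suffices.

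Let $\Gamma=\infty$. Take $A=n=\lfloor J/6\rfloor\ge80$, so that $n\ge11\log(12A)$. Let $t$ be the least power of two with $t\ge\max\{1,16K/n^2\}$. Then $t\le\max\{1,32K/n^2\}$, and Theorem 6 gives regret $\Omega(\min\{K,J\sqrt K\})$. ∎

## D Concentration and auxiliary inequalities

We use the following standard results [4, 22].

- **Bernstein.** If $Y_1,\dots,Y_N\in[0,1]$ are i.i.d. with variance $\sigma^2$, then $|\sum_j(Y_j-\mathbb EY_j)|\le\sqrt{2N\sigma^2L}+L$ with probability at least $1-2e^{-L}$.

- **McDiarmid.** If a function of independent variables changes by at most $c_j$ when the $j$th variable changes, it exceeds its mean by $b$ with probability at most $\exp(-2b^2/\sum_jc_j^2)$. Hoeffding's inequality is the special case of a sum.

- **Binomial tail.** A binomial variable with mean $\mu$ is at least $x\ge\mu$ with probability at most $(e\mu/x)^x$.

- **Dudley.** Consider a class of $[0,1]$-valued functions with sup-norm covering numbers $\mathcal N(\epsilon)$. For every $\alpha\in(0,1]$, the expected largest deviation of an $N$-sample mean from its expectation is at most $C\bigl(\alpha+N^{-1/2}\int_\alpha^1\sqrt{\log(2\mathcal N(\epsilon))}\,d\epsilon\bigr)$.

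**Inverse telescoping [20].** Product laws satisfy
$$\hat P-P=\sum_iP_{1:i-1}(\hat P_i-P_i)\hat P_{i+1:m}.\tag{D.1}$$
Apply (D.1) again to $\hat P_{i+1:m}-P_{i+1:m}$. For $V$ with values in $[0,1]$, this gives
$$\Bigl|\langle\hat P-P,V\rangle-\sum_i\langle\hat P_i-P_i,\mathbb E_{P_{-i}}V\rangle\Bigr|\le\sum_{i<j}\|\hat P_i-P_i\|_1\|\hat P_j-P_j\|_1.\tag{D.2}$$

**Change of measure.** For laws $p,p'$ and a variable $Z\in[0,1]$, the triangle inequality gives
$$\bigl|\sqrt{\mathbb E_pZ}-\sqrt{\mathbb E_{p'}Z}\bigr|\le\|\sqrt p-\sqrt{p'}\|_2\le\sqrt{\mathrm{KL}(p\|p')}.$$
Consequently,
$$\mathbb E_pZ\le2\mathbb E_{p'}Z+2\mathrm{KL}(p\|p'),\qquad\mathbb E_{p'}Z\le2\mathbb E_pZ+2\mathrm{KL}(p\|p').\tag{D.3}$$

**Sum of visit ratios.** Suppose a cell is visited $n_k$ times in episode $k$ and $N_k$ times before it. Since $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$, telescoping gives
$$\sum_{k=1}^K\min\Bigl\{1,\frac{n_k}{N_k+1}\Bigr\}\le2\log(1+T)\le L.\tag{D.4}$$
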